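# The Number of Linear Pieces in the Parametric Center Problem, with Matching Bounds for Several Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Ax\le b+Dt$ be a bounded, strictly feasible system of $m$ inequalities in variables $x\in\mathbb R^n$ and parameters $t\in\mathbb R^k$. We ask how many affine maps, each used on a convex set of parameters, are needed to approximate the analytic center. The tolerance is $\varepsilon\le1$ in the logarithms of the slacks, and $t$ keeps a relative margin $\delta\le1/2$ from the boundary of its feasible range. For $k=1$ and $\varepsilon=1$, Freund and Tan obtained $O(m\ln(1/\delta))$ pieces. We show that when $m\ge Ck\ln(1/\delta)$ and $n$ is unrestricted, the worst-case number of possibly overlapping pieces is

$$\left[\Theta\!\left(\frac{m}{\varepsilon\sqrt k}\right)\right]^{k/2}\times\begin{cases}\ln(1/\delta),&k=1,\\ \delta^{-(k-1)/2},&k\ge2,\end{cases}$$

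where $C$ and the constants in $\Theta$ are absolute.

Thus the logarithmic dependence on the margin is lost as soon as there are two parameters. For fixed $\varepsilon$ and $\delta$, the cost per parameter is $m^{1/2}k^{-1/4}$. For one parameter, the unmodified Freund–Tan algorithm attains the optimal order at $\varepsilon=1$. Finally, for fixed $n$ and $k$ and $\delta=1/2$, the worst-case number of distinct affine maps is $(m/\varepsilon)^{\min\{n,k/2\}}$, up to logarithmic factors.

**Key Words:** analytic center, parametric programming, piecewise-linear approximation, lower bound, interior-point algorithm.

## 1. Introduction

For a system of $m$ inequalities $Ax\le b+Dt$ whose right-hand side depends on $t\in\mathbb R^k$, the analytic center $\hat x(t)$ solves

$$P(t):\qquad\text{maximize }\ \sum_{i=1}^m\ln(b_i+D_it-A_ix)\qquad\text{s.t. }\ Ax<b+Dt .$$

Freund and Tan [7] treat $k=1$. Their algorithm PCP builds a piecewise-linear approximation of $\hat x$ with $O(m\ln(1/\delta))$ pieces, where $\delta$ is the relative distance kept from the ends of the feasible interval. The bound involves neither the number of variables nor any condition number. It also holds for every direction in which the right-hand side may move. This suggests asking what remains of it when the right-hand side moves in several directions independently.

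We answer this question up to a constant factor per parameter, for bounded systems with $m\ge Ck\ln(1/\delta)$. The size of a piece turns out to be governed by the $\ell_4$-norm of the relative change in the slacks. The upper bound counts balls in this norm by a volume argument. The lower bound uses repeated inequalities to press the center against $k$ polygons at once, and then folds the parameter set so that the same polygons are traversed many times.

For $k=1$, the path of centers consists of the central paths for maximizing and for minimizing $t$. A rate of $\sqrt m$ is therefore to be expected from Renegar [18], and from the length estimates of Nesterov and Todd [16] and Nesterov and Nemirovski [15]. Lower bounds of order $m^{1/3}$ for long-step methods appear in Todd and Ye [21]. The redundant Klee–Minty cubes of Deza, Nematollahi and Terlaky [5] and Deza, Terlaky and Zinchenko [6] give $\sqrt m$ up to logarithmic factors. Allamigeon et al. [1] obtain exponentially many segments from data of exponential bit size. For $k=1$, our bounds match with no logarithmic loss.

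Our main concern is $k\ge2$, where we know of no earlier matching bounds for the analytic center. Bemporad and Filippi [3], and Nemesch et al. [14] for one parameter, approximate parametric programs in objective value, which is a different criterion. Pfrommer et al. [17] bound the derivatives of a multiparametric barrier minimizer in terms of the data. The exponent $(k-1)/2$ is familiar from polytope approximation and Hilbert geometry; see Vernicos and Walsh [22].

Section 2 states the results, and Section 3 collects identities for the center. Sections 4 and 5 prove the upper and lower bounds. Section 6 drops the convexity requirement on the pieces and treats the dependence on $n$.

## 2. The Multiparametric Center Problem

Let $s(x,t)=b+Dt-Ax$, where $A$ is $m\times n$ and $D$ is $m\times k$. All systems in this paper satisfy two assumptions: the set $Z=\{(x,t)\mid s(x,t)\ge0\}$ is bounded, and $s(x,t)>0$ for some $(x,t)$. Then

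$$T=\{t\mid s(x,t)>0\text{ for some }x\}$$

is bounded, open and convex. Let $t^c$ be its centroid, and put $T_\delta=t^c+(1-\delta)(T-t^c)$. For $t\in T$, write $\hat s(t)=s(\hat x(t),t)$.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Approximate Centers and Pieces

Call $x$ an *$\varepsilon$-center at $t$* if $s(x,t)>0$ and

$$\|\ln s(x,t)-\ln\hat s(t)\|\le\varepsilon,$$

where logarithms are taken componentwise and the norm is Euclidean. To compare this with relative slack errors, note that

$$\|y\|\le\eta<1\quad\Longrightarrow\quad\|\ln(\mathbf 1+y)\|\le-\ln(1-\eta),\tag{2.1}$$

where $\mathbf 1$ is the vector of ones. Lemma 2.4 of [7] bounds the relative slack error along the output of algorithm PCP by $.585$ in norm. By (2.1), that output consists of $1$-centers.

A *piece* is a convex set $K\subseteq T$ together with an affine map $\ell$ such that $\ell(t)$ is an $\varepsilon$-center at every $t\in K$. Let $N(\varepsilon,\delta)$ be the least number of pieces that cover $T_\delta$.

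Pieces may overlap, and their maps need not agree. Hence lower bounds on $N$ apply to every piecewise-linear approximation with convex cells, however it is computed. Upper bounds on $N$ do not assert continuity.

### 2.2 The Main Theorems

Put $V_1(\delta)=\ln(1/\delta)$, and $V_k(\delta)=\delta^{-(k-1)/2}$ for $k\ge2$.

**Theorem 2.1 (Upper Bound).** Every system satisfies

$$N(\varepsilon,\delta)\le\left(\frac{Cm}{\varepsilon\sqrt k}\right)^{k/2}V_k(\delta).$$

**Theorem 2.2 (Lower Bound).** Let $k\ge1$ and $m\ge Ck\ln(1/\delta)$. There is a system with $m$ inequalities, not necessarily distinct, such that for all $0<\varepsilon\le1$,

$$N(\varepsilon,\delta)\ge\left(\frac{cm}{\varepsilon\sqrt k}\right)^{k/2}V_k(\delta).$$

It has $O(k\ln(1/\delta))$ variables, and its entries are rationals of $O(\ln(m/\delta))$ bits.

The proofs are given in Sections 4 and 5.

### 2.3 Consequences for One, Two, and Many Parameters

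Freund and Tan suggest that strict monotonicity in $t$ may be the reason their iteration bound has the factor $m$ rather than $\sqrt m$. For bounded systems, the loss lies only in the analysis. (For other monotone methods, see Mizuno, Todd and Tunçel [11].)

**Proposition 2.1 (Optimality of Algorithm PCP).** Let $k=1$, and start algorithm PCP from a point that meets its closeness criterion. Then $O(\sqrt m\ln(1/\delta))$ of its iterates lie in $T_\delta$. If $m\ge C\ln(1/\delta)$, there is a system on which every piecewise-linear path of $1$-centers over $T_\delta$ has $\Omega(\sqrt m\ln(1/\delta))$ segments.

The second assertion is a case of Theorem 2.2. The first is proved in Section 4.

For $k=2$ and $\delta=e^{-cm}$, Theorem 2.2 gives systems with $O(m)$-bit entries that need $2^{\Omega(m)}$ pieces. So no bound polynomial in $m$ and $\ln(1/\delta)$ extends to two parameters. Exponential behavior is not surprising in view of Murty [13] and Ben-Tal and Nemirovski [4]. The theorems identify the exact worst-case order, $m/(\varepsilon\sqrt\delta)$, throughout the range $\delta\ge e^{-cm}$.

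For fixed $\varepsilon$ and $\delta=1/2$, the worst-case value of $N^{1/k}$ is of order $m^{1/2}k^{-1/4}$, uniformly for $1\le k\le cm$. It decreases from $m^{1/2}$ for one parameter to $m^{1/4}$ for linearly many.

### 2.4 The Number of Distinct Affine Maps

One might hope to save by reusing a map on a nonconvex set. Let $N^*(\varepsilon)$ be the least number of affine maps such that, at every $t\in T_{1/2}$, one of them gives an $\varepsilon$-center. Clearly $N^*(\varepsilon)\le N(\varepsilon,1/2)$.

**Theorem 2.3 (Distinct Maps).**

(i) If $m\ge Ck$, some system with $n=k$ satisfies $N^*(\varepsilon)\ge\big(cm/(\varepsilon\sqrt k)\big)^{k/2}$ for all $0<\varepsilon\le1$.

(ii) Fix $n$ and $k$, and let $r=\min\{n,k/2\}$. Every system satisfies $N^*(\varepsilon)\le C_{n,k}(m/\varepsilon)^r$. For each $m\ge C_{n,k}$, some system satisfies

$$N^*(\varepsilon)\ge c_{n,k}\,\frac{(m/\varepsilon)^r}{\ln^{5n}(m/\varepsilon)}\qquad\text{for all }0<\varepsilon\le1 .$$

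This is proved in Section 6. In particular, $\lceil k/2\rceil$ variables already force the exponent $k/2$. We do not determine the exponent for *convex* pieces when $n<k/2$.

## 3. Notation and Preliminary Results

Let $S_t=\operatorname{diag}(\hat s(t))$, and let $\Pi_t$ be the orthogonal projection onto the range of $S_t^{-1}A$. Define

$$U_t=(I-\Pi_t)S_t^{-1}D,\qquad\phi(t)=-\sum_i\ln\hat s_i(t).$$

The matrix $U_t$ is the analogue of the vector $u_t$ of [7]. Since $Z$ is bounded, $[A,D]$ has full column rank, and hence so does $U_t$. The map $\hat x$ is smooth by the implicit function theorem. We write $\circ$ for the componentwise product and $\partial_v$ for the derivative in the direction $v\in\mathbb R^k$.

**Lemma 3.1.** For $t\in T$ and $v,w\in\mathbb R^k$:

(i) $S_t^{-1}\partial_v\hat s=U_tv$ and $S_t^{-1}\partial_v\partial_w\hat s=2\Pi_t(U_tv\circ U_tw)$;

(ii) $\nabla^2\phi(t)=U_t^TU_t$;

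(iii) for every $(x',t')$,

$$\sum_i\frac{s_i(x',t')}{\hat s_i(t)}=m-\nabla\phi(t)^T(t'-t).\tag{3.1}$$

**Proof:** The optimality condition for $P(t)$ is $A^TS_t^{-1}\mathbf 1=0$. Differentiating it gives $A^TS_t^{-2}\partial_v\hat s=0$. Since $\partial_v\hat s-Dv$ lies in the range of $A$, the first formula follows. Differentiating again gives

$$A^TS_t^{-2}\partial_v\partial_w\hat s=2A^TS_t^{-1}(U_tv\circ U_tw).$$

As $\partial_v\partial_w\hat s$ lies in the range of $A$, this proves (i).

The optimality condition also gives $\nabla\phi=-D^TS_t^{-1}\mathbf 1$. Its derivative is $D^TS_t^{-1}U_t=U_t^TU_t$, which proves (ii). For (iii), multiply $s(x',t')=\hat s(t)+D(t'-t)-A(x'-\hat x(t))$ by $\mathbf 1^TS_t^{-1}$. ■

We use three standard facts from convexity; see [19]. First, the unit ball of $\mathbb R^k$ has volume $\omega_k\le(C/k)^{k/2}$. Second, if $t^c=0$, then $-T\subseteq kT$. Third, if $t^c=0$, then the polar $T^\circ=\{y\mid y^Tw\le1\text{ for all }w\in T\}$ satisfies the Blaschke–Santaló inequality

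$$\operatorname{vol}(T)\operatorname{vol}(T^\circ)\le\omega_k^2 .$$

**Lemma 3.2.** If $t^c=0$ and $t\in T_\delta$, then $\nabla\phi(t)\in(m/\delta)T^\circ$.

**Proof:** For $w\in T$, the point $t'=t+\delta w$ lies in $T$. With $x'=\hat x(t')$, the left side of (3.1) is positive. Hence $\delta\,\nabla\phi(t)^Tw\le m$. ■

## 4. Analysis of One Piece, and the Upper Bound

Define the norm $|v|_t=\|U_tv\|_4$ and the ball $B(t,\rho)=\{t+v\mid |v|_t\le\rho\}$. Fourth-moment quantities are known to control predictor steps; see Mizuno, Todd and Ye [12] and Mądry [9]. We need the further fact that this norm varies slowly across its own balls, just as the Hessian norm of a self-concordant function does.

**Lemma 4.1.** Let $t\in T$ and $|v|_t\le\rho<1$. Then:

(i) $t+v\in T$;

(ii) for $p\in\{2,4\}$ and all $w$, $\ (1-\rho)\|U_tw\|_p\le\|U_{t+v}w\|_p\le\|U_tw\|_p/(1-\rho)$;

(iii) the point $\bar x=\hat x(t)+\partial_v\hat x(t)$ satisfies $\|S_{t+v}^{-1}s(\bar x,t+v)-\mathbf 1\|\le\rho^2/(1-\rho)^2$.

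**Proof:** For those $\theta\in[0,1]$ with $t+\theta v\in T$, put $u=U_{t+\theta v}v$ and $y=U_{t+\theta v}w$. By Lemma 3.1(i),

$$\dot y=(2\Pi_{t+\theta v}-I)(u\circ y).$$

The matrix $2\Pi-I$ is orthogonal. So for $p\in\{2,4\}$,

$$\|\dot y\|_p\le\|u\circ y\|_2\le\|u\|_4\|y\|_4\le\|u\|_4\|y\|_p.\tag{4.1}$$

Taking $w=v$ and $p=4$, and integrating, gives $\|u\|_4\le\rho/(1-\theta\rho)$.

Since $u_i$ is the derivative of $\ln\hat s_i$, each slack stays at least $(1-\rho)\hat s_i(t)$. By compactness of $Z$, the segment cannot reach the boundary of $T$. This proves (i). Integrating (4.1) now proves (ii).

For (iii), note that $s(\bar x,t+v)=\hat s(t)+\partial_v\hat s(t)$. Also $\|S_{t+v}^{-1}S_{t+\theta v}\|\le(1-\theta\rho)/(1-\rho)$. Taylor's formula and Lemma 3.1(i) therefore bound the error by

$$\int_0^12(1-\theta)\,\frac{1-\theta\rho}{1-\rho}\cdot\frac{\rho^2}{(1-\theta\rho)^2}\,d\theta\le\frac{\rho^2}{(1-\rho)^2}.\qquad■$$

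We count balls using the measure $d\mu=\sqrt{\det\nabla^2\phi(t)}\,dt$.

**Lemma 4.2.** If $t\in T_\delta$ and $\rho<1/2$, then $B(t,\rho)\subseteq T_{\delta/2}$ and $\mu(B(t,\rho))\ge(0.4\,\rho\,k^{-1/4})^k$.

**Proof:** If $|v|_t\le\rho$, then $t+v$ is the midpoint of $t\in T_\delta$ and $t+2v\in T$. This gives the inclusion.

Let $E$ be the range of $U_t$, and let $g$ be a standard Gaussian vector in $E$. The coordinates of $g$ have variances at most $1$, with sum $k$. Hence $\mathbb E\|g\|_4^4\le3k$, and $\|g\|_4^4\le6k$ with probability at least $1/2$. The density of $g$ is at most $(2\pi)^{-k/2}$, so

$$\operatorname{vol}_k\{y\in E\mid\|y\|_4\le1\}\ge\tfrac12(2\pi)^{k/2}(6k)^{-k/4}\ge(0.8\,k^{-1/4})^k.$$

(The sharp form of this estimate is due to Meyer and Pajor [10].) The map $U_t$ multiplies $k$-dimensional volume by $\sqrt{\det\nabla^2\phi(t)}$. By Lemma 4.1(ii), the density of $\mu$ on the ball is at least $2^{-k}$ times this number. ■

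**Lemma 4.3.** $\mu(T_{\delta/2})\le(Cm/k)^{k/2}\,V_k(\delta)$.

**Proof:** Translate so that $t^c=0$. Up to one point, $T_{\delta/2}$ is covered by the shells

$$R_j=(1-2^{-j})T\setminus(1-2^{1-j})T,\qquad1\le j\le\lceil\log_2(2/\delta)\rceil .$$

We have $\operatorname{vol}(R_j)\le k\,2^{1-j}\operatorname{vol}(T)$. Since $\phi$ is strictly convex, $\nabla\phi$ is injective, and Lemma 3.2 gives

$$\int_{R_j}\det\nabla^2\phi\,dt=\operatorname{vol}(\nabla\phi(R_j))\le(2^jm)^k\operatorname{vol}(T^\circ).$$

By the Cauchy–Schwarz and Blaschke–Santaló inequalities,

$$\mu(R_j)\le\sqrt{2k}\;\omega_k\,m^{k/2}\,2^{j(k-1)/2}.$$

Summing over $j$ completes the proof. ■

**Proof of Theorem 2.1:** Let $\rho=\sqrt\varepsilon/12$. Choose a maximal family of disjoint balls $B(t^j,\rho)$ with $t^j\in T_\delta$. By Lemmas 4.2 and 4.3, their number is at most the bound in the theorem.

For any $t\in T_\delta$, the ball $B(t,\rho)$ shares a point with some $B(t^j,\rho)$. Two applications of Lemma 4.1(ii) give

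$$|t-t^j|_{t^j}\le\rho+\rho/(1-\rho)^2\le4\rho .$$

So the convex sets $B(t^j,4\rho)$ cover $T_\delta$. On each of them, the tangent map of $\hat x$ at $t^j$ has relative slack error at most $\varepsilon/4$, by Lemma 4.1(iii). By (2.1), each is a piece. ■

**Proof of Proposition 2.1:** Consider an iterate $(\bar x,t)$ with $t\in T_\delta$, and let $\bar S=\operatorname{diag}(s(\bar x,t))$. Theorem 2.1 of [7] shows that every iterate satisfies $\|\bar S^{-1}\hat s(t)-\mathbf 1\|\le1/21$. The algorithm increases $t$ by $1/(80\|\bar u\|)$, where

$$\|\bar u\|=\min_y\|\bar S^{-1}(D-Ay)\|\le\tfrac{22}{21}\min_y\|S_t^{-1}(D-Ay)\|=\tfrac{22}{21}\|U_t\| .$$

Thus the step is at least $v=1/(84\|U_t\|)$, and the intervals $[t,t+v)$ of different iterates are disjoint. Since $|v|_t\le1/84$, each lies in $T_{\delta/2}$ by Lemma 4.2. Each has $\mu$-measure at least $1/86$ by Lemma 4.1(ii). Now apply Lemma 4.3. ■

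## 5. Lower Bounds

As in [5, 6], we steer the center by repeating inequalities. Fix an integer $M\ge2$, and set

$$\gamma=10^{-7},\qquad W=60M^2/\gamma,\qquad G=W+M+1,\qquad a_i=\frac13+\frac{i}{3M}\quad(0\le i\le M).$$

### 5.1 Polygon Blocks

Suppose that a base system is given. Let $p$ and $w$ be affine functions of its variables and parameters. Assume that $0\le p\le w$ at feasible points and that $w>0$ at strictly feasible points.

A *block on $(p,w)$* consists of a new variable $z$, used nowhere else, and the $G$ inequalities

$$z\ge0\quad(W\text{ copies}),\qquad z\le(2+a_i^2)w-2a_ip\quad(0\le i\le M).\tag{5.1}$$

Put $\tau=p/w$. The $i$th upper bound equals $w\,(2-\tau^2+(\tau-a_i)^2)$ and lies in $[w,3w]$. So $z=0$ is always feasible, and adding the block does not change $T$. The values of $\tau$ and $w$ at the center of the complete system are called the *position* and the *scale* of the block.

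Let $s_i$ be the slack of the $i$th upper bound, and put $\lambda_i=z/(Ws_i)$. At the center, optimality in $z$ reads

$$\sum_{i=0}^M\lambda_i=1.\tag{5.2}$$

This equation determines $z/w$, and hence $\lambda$, as a continuous function of $\tau$ alone. Some $\lambda_i$ is at least $1/W$, and for this index $z\ge s_i\ge w-z$. Hence

$$w/2\le z\le3w.\tag{5.3}$$

At $\tau=a_i$ we have $z\le2w$ and $s_l\ge w(l-i)^2/(9M^2)$. Therefore

$$1-\lambda_i(a_i)\le\frac{18M^2}{W}\sum_{l\ne i}\frac1{(l-i)^2}\le\gamma .$$

It follows that $\lambda_i(a_{i-1})\le\gamma$. So for $1\le i\le M$, the function $\lambda_i$ takes every value in $[1-2\gamma,1-\gamma]$ as $\tau$ ranges over $[1/3,2/3]$.

Now consider a system with $k$ blocks. Call $\Omega\subseteq T$ a *sweep* if, as $t$ ranges over $\Omega$, the following two conditions hold:

- the vector of positions takes every value in $[1/3,2/3]^k$;
- each scale varies by a factor of at most $128$.

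**Lemma 5.1.** No piece contains a sweep. Covering a sweep requires at least $(cMk^{1/4}/\sqrt\varepsilon)^k$ pieces.

**Proof:** For each $I\in\{1,\dots,M\}^k$ and $\beta\in[1-2\gamma,1-\gamma]^k$, choose a point $t(I,\beta)\in\Omega$ at which block $j$ has $\lambda_{I_j}=\beta_j$ for every $j$.

Suppose that $t=t(I,\beta)$ and $t'=t(I',\beta')$ lie in one piece. Then so does their midpoint $t''$. Let $\bar s=(\hat s(t)+\hat s(t'))/2$. The slacks produced by the map of the piece are affine in the parameter. Hence each coordinate of $\ln\bar s-\ln\hat s(t'')$ is at most, in absolute value, the sum of the absolute logarithmic errors in that coordinate at $t$, $t'$ and $t''$. Thus

$$\|\ln\bar s-\ln\hat s(t'')\|\le3\varepsilon .$$

Let $\Phi_j$ be the sum $\sum_iz/(Ws_i)$ for block $j$, evaluated at the slack vector $\bar s$. At $\hat s(t'')$ this sum equals $1$, by (5.2). So $|\ln\Phi_j|$ is at most twice the largest coordinate of $|\ln\bar s-\ln\hat s(t'')|$ in block $j$. The blocks have disjoint rows, and therefore

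$$\sum_{j=1}^k(\ln\Phi_j)^2\le36\varepsilon^2.\tag{5.4}$$

Fix $j$. Let $z,\lambda$ and $z',\lambda'$ be the values for this block at $t$ and $t'$, and put $\theta=z/(z+z')$. By (5.3) and the condition on scales, both $\theta$ and $1-\theta$ are at least $1/769$. Direct calculation, using (5.2), gives

$$\Phi_j=\sum_i\frac{1}{\theta/\lambda_i+(1-\theta)/\lambda_i'}=1-\theta(1-\theta)\sum_i\frac{(\lambda_i-\lambda_i')^2}{\theta\lambda_i'+(1-\theta)\lambda_i}.\tag{5.5}$$

If $I_j\ne I_j'$, the first expression yields

$$\Phi_j\le769\sum_i\min\{\lambda_i,\lambda_i'\}\le769\cdot4\gamma<e^{-6},$$

contrary to (5.4). So $I=I'$. Since $M\ge2$, this proves the first assertion.

The denominators in the second expression of (5.5) are at most $1$. Keeping only the term $i=I_j$, we obtain

$$|\ln\Phi_j|\ge1-\Phi_j\ge10^{-3}(\beta_j-\beta_j')^2.$$

By (5.4), $\|\beta-\beta'\|_4\le78\sqrt\varepsilon$, and so $\|\beta-\beta'\|\le78k^{1/4}\sqrt\varepsilon$.

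Thus one piece accounts for a single $I$, and for values of $\beta$ in a ball of volume at most $(C\sqrt\varepsilon\,k^{-1/4})^k$. The pairs $(I,\beta)$ have total volume $(M\gamma)^k$. ■

### 5.2 Folding the Parameter Set

To produce many sweeps from the same $k$ blocks, we use Yarotsky's sawtooth approximation of a parabola [23], in the linear form studied by Beach, Hildebrand and Huchette [2]. On $[0,1]$, let $F(u)=\min\{2u,2-2u\}$, let $F^l$ be its $l$th iterate, and put

$$Q_L=\sum_{l=1}^L4^{-l}F^l .$$

The function $Q_L$ is symmetric about $1/2$, is at most $1/3$, and is Lipschitz with constant $1-2^{-L}$. The next lemma is a quantitative version of an argument in [2].

**Lemma 5.2.** If $0\le g_l\le F(g_{l-1})$ for $1\le l\le L$, with $g_0\in[0,1]$, then

$$Q_L(g_0)-\sum_{l=1}^L4^{-l}g_l\ge4^{-L}\,|g_L-F^L(g_0)| .$$

**Proof:** Put $\sigma_l=F(g_{l-1})-g_l\ge0$ and $Y_l=\sum_{i=1}^l4^{-i}g_i+4^{-l}Q_{L-l}(g_l)$. The left side of the inequality is $Y_0-Y_L$. By the Lipschitz bound,

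$$Y_{l-1}-Y_l=4^{-l}\big[\sigma_l+Q_{L-l}(g_l+\sigma_l)-Q_{L-l}(g_l)\big]\ge4^{-L}\,2^{L-l}\sigma_l .$$

Since $F$ is $2$-Lipschitz, $|g_L-F^L(g_0)|\le\sum_l2^{L-l}\sigma_l$. Summing over $l$ gives the result. ■

### 5.3 Proof of Theorem 2.2

In each of three cases we construct a system with at most $Ck(M^2+\ln(1/\delta))$ inequalities and

$$N(\varepsilon,\delta)\ge(cMk^{1/4}/\sqrt\varepsilon)^k\,V_k(\delta).\tag{5.6}$$

This suffices. Under the hypothesis on $m$, we may take $M=\lfloor c\sqrt{m/k}\rfloor\ge2$ and add rows $0\le1$ until there are exactly $m$. The number of variables and the bit sizes can be read off the constructions. Hats denote values at the center.

**Case (i): $\delta>2^{-12}$.** Take the inequalities $0\le t_j\le1$, and a block on $(t_j,1)$ for each $j$. Then $[1/3,2/3]^k\subseteq T_\delta$ is a sweep. Since $V_k(\delta)\le C^k$, Lemma 5.1 gives (5.6).

**Case (ii): $\delta\le2^{-12}$ and $k=1$.** We let two variables overtake each other repeatedly, as happens in [1]. Let $L=\lfloor\log_{64}(1/\delta)\rfloor\ge2$ and $H=L+G+2$. Use variables $p,q$ and the inequalities

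$$0\le t\le1,\qquad p\le8^{-i}+8^it\ \ (i\text{ even}),\qquad q\le8^{-i}+8^it\ \ (i\text{ odd}),$$

for $1\le i\le L$. Add $H$ copies of each of $p\ge0$ and $q\ge0$, and a block on $(p,p+q)$. There are $3H$ rows, and $T=(0,1)$.

Let $\bar p(t)$ and $\bar q(t)$ be the smallest of the upper bounds on $p$ and on $q$. Apply (3.1) with $t'=t$ and the feasible point $(p,q,z)=(\bar p,\bar q,0)$. This gives $\bar p/\hat p+\bar q/\hat q\le3$. Hence both ratios lie in $[1,2]$.

At $t=64^{-j}$, with $1\le j\le L$, the $i$th upper bound is $8^{-j}(8^{j-i}+8^{i-j})$. For even $j$, this gives $\hat p\le2\cdot8^{-j}$ and $\hat q\ge4\cdot8^{-j}$, so the position is at most $1/3$. For odd $j$, the position is likewise at least $2/3$.

On $[64^{-j-1},64^{-j}]$, the function $\bar p+\bar q$ varies by a factor of at most $64$. So the scale varies by a factor of at most $128$. These intervals, for $1\le j<L$, are therefore sweeps, and they lie in $T_\delta$.

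A piece is an interval that contains no sweep, so it meets at most two of them. Lemma 5.1 now gives (5.6).

**Case (iii): $\delta\le2^{-12}$ and $k\ge2$.** Set

$$L=\lfloor\log_4(1/(3\delta))\rfloor\ge5,\qquad h_0=k\,4^{-L},\qquad H=1000k(3L+2G).$$

For $j<k$, write $g_{j0}=t_j$, and introduce variables $g_{j1},\dots,g_{jL}$ subject to

$$g_{jl}\ge0,\qquad g_{jl}\le2g_{j,l-1},\qquad g_{jl}\le2-2g_{j,l-1}.\tag{5.7}$$

Abbreviate $y=\sum_{j<k}\sum_{l=1}^L4^{-l}g_{jl}$ and $h=y-t_k$. Add the inequality $y+t_k\ge0$, and $H$ copies of $h\ge0$. Finally, add a block on $(g_{jL},1)$ for each $j<k$, and a $k$th block on $(h,h+h_0)$.

By Lemma 5.2, the maximum of $y$ subject to (5.7) is $\sum_{j<k}Q_L(t_j)$. Hence

$$T=\Big\{t\ \Big|\ 0<t_j<1\ (j<k),\ \ |t_k|<\sum_{j<k}Q_L(t_j)\Big\}.$$

This set is symmetric about $t^c=(\frac12,\dots,\frac12,0)$. Put $\bar h(t)=\sum_{j<k}Q_L(t_j)-t_k$.

*Step 1: locating the center.* Fix $t\in T$ and $j<k$. Let $\Delta_j=Q_L(t_j)-\sum_l4^{-l}\hat g_{jl}\ge0$. Starting from the center, replace each $g_{jl}$ by $F^l(t_j)$, and set the variables of blocks $j$ and $k$ to zero. The new point is feasible.

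By (3.1), the relative changes in the slacks sum to zero. The copies of $h\ge0$ contribute $H\Delta_j/\hat h$. At most $3L+2G$ slacks decrease, and each of these contributes at least $-1$. Thus $\Delta_j\le\hat h/(1000k)$. Since $\bar h=\hat h+\sum_j\Delta_j$, Lemma 5.2 yields

$$\hat h\le\bar h\le1.001\,\hat h,\qquad|\hat g_{jL}-F^L(t_j)|\le\frac{\hat h}{1000\,h_0}.\tag{5.8}$$

*Step 2: the sets $\Omega_\nu$.* For each integer vector $\nu$ with $2^{L-3}\le\nu_j<3\cdot2^{L-3}$ for $j<k$, define

$$\Omega_\nu=\big\{t\ \big|\ 2^Lt_j-2\nu_j\in[\tfrac14,\tfrac34]\ (j<k),\ \ \bar h(t)\in[\tfrac12h_0,\,3h_0]\big\}.$$

There are $2^{(L-2)(k-1)}\ge(192\,\delta)^{-(k-1)/2}$ such sets.

We check that $\Omega_\nu\subseteq T_\delta$. For $t\in\Omega_\nu$ and $j<k$, we have $t_j\in[\frac14,\frac34]$, and so $Q_L(t_j)\ge\frac18$. It follows that $0<t_k\le k/3$. The point $t^*=t^c+(t-t^c)/(1-\delta)$ then satisfies $|t_j^*-t_j|\le\delta/2$ for $j<k$, and $0<t_k^*\le t_k+2k\delta/3$. Since $h_0\ge3k\delta$,

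$$\bar h(t^*)\ge h_0/2-7k\delta/6>0 .$$

Hence $t^*\in T$, as required.

*Step 3: each $\Omega_\nu$ is a sweep.* On $\Omega_\nu$ we have $F^L(t_j)=2^Lt_j-2\nu_j$. In the coordinates $(t_1,\dots,t_{k-1},\bar h)$, the set is a box. By (5.8), for every $j\le k$, the $j$th position is at most $1/3$ on the lower $j$th face of this box and at least $2/3$ on the upper one.

The Poincaré–Miranda theorem [8] states that a continuous map from a box to $\mathbb R^k$ has a zero if each component is nonpositive on the corresponding lower face and nonnegative on the upper face. So the positions take every value in $[1/3,2/3]^k$. The first $k-1$ scales equal $1$, and the last lies in $[h_0,4h_0]$.

*Step 4: no piece meets two of these sweeps.* Suppose that a piece contains $t\in\Omega_\nu$ and $t'\in\Omega_{\nu'}$, where $\nu_j<\nu_j'$. The segment between them contains a point $t''$ with $2^Lt_j''=2\nu_j'$. At this point $F^L(t_j'')=0$.

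Along the segment, each slack of the center is within a factor $e$ of an affine function. Both $h$ and $g_{jL}$ are slacks. At the endpoints, $\hat h\le3h_0$ and $\hat g_{jL}\ge.247$, by (5.8). Therefore

$$\hat h(t'')\le3e^2h_0,\qquad\hat g_{jL}(t'')\ge.247\,e^{-2}>.03 .$$

But (5.8) then gives $\hat g_{jL}(t'')\le.003\,e^2<.03$, a contradiction.

Applying Lemma 5.1 to each $\Omega_\nu$ and adding the counts proves (5.6). ■

## 6. Bounds on the Number of Affine Maps

The midpoint argument of Lemma 5.1 needs convex pieces. To prove Theorem 2.3, we instead bound the volume of the set on which one affine map can be accurate. We use a block with $d\in\{1,2\}$ parameters.

Let $M$ be a large integer, and let $\Gamma=(M^{-1}\mathbb Z)^d\cap[-1,1]^d$. In this section, $W=\lceil C_1M^2(\ln M)^{d-1}\rceil$, where $C_1$ is a large absolute constant. For $\tau\in(-1,1)^d$, let $\psi(\tau)$ be the center of

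$$z\ge0\quad(W\text{ copies}),\qquad z\le3-2a^T\tau+\|a\|^2\quad(a\in\Gamma).\tag{6.1}$$

Let $s_a$ be the slack of the upper bound indexed by $a$, at $z=\psi(\tau)$.

**Lemma 6.1.** If $M\ge C$, then $\min_as_a<M^{-2}$ and $-\nabla^2\psi\succeq\kappa I$, where $\kappa=cM^4/W^2$.

**Proof:** The optimality condition is

$$\sum_a1/s_a=W/\psi.\tag{6.2}$$

Each upper bound equals $3-\|\tau\|^2+\|\tau-a\|^2\ge1$, and the one for $a=0$ equals $3$. Since $W\ge|\Gamma|$, the argument for (5.3) gives $\frac12\le\psi\le3$. So the sum in (6.2) lies in $[W/3,2W]$.

The smallest slack belongs to a nearest grid point, whose squared distance from $\tau$ is at most $1/(2M^2)$. If this slack were at least $M^{-2}$, we would have

$$\sum_a\frac1{s_a}\le\sum_a\frac1{1/(2M^2)+\|\tau-a\|^2}\le CM^2(\ln M)^{d-1}<W/3 .$$

This proves the first claim. It follows that $s_a\le3M^{-2}$ at every corner of a grid cell containing $\tau$.

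Let dots denote derivatives along a unit vector $v$, so that $\dot s_a=-2a^Tv-\dot\psi$. At two corners of the cell, these values differ by at least $2/M$. So $|\dot s_a|\ge1/M$ at some corner. Put $\Sigma=\sum_as_a^{-2}+W\psi^{-2}\le8W^2$. Differentiating (6.2) gives $\dot\psi\,\Sigma=-2\sum_aa^Tv/s_a^2$, and hence $|\dot\psi|\le3$. Differentiating again gives

$$-\ddot\psi\,\Sigma=2\sum_a\frac{\dot s_a^2}{s_a^3}-\frac{2W\dot\psi^2}{\psi^3}\ge\frac{2M^4}{27}-144W\ge\frac{M^4}{27}$$

for large $M$. ■

For real $\zeta$, define

$$J(\zeta)=\sup_{\xi\in\mathbb R^d}\Big|\int_{[-1/2,1/2]^d}\exp\big(\mathrm i(\zeta\psi(\tau)-\xi^T\tau)\big)\,d\tau\Big|.$$

**Lemma 6.2.** Let $\kappa\zeta$ be Gaussian with mean $0$ and variance $\sigma^2$. Then $\mathbb EJ(\zeta)\le C\sigma^{-1/2}$ if $d=1$, and $\mathbb EJ(\zeta)\le C\sigma^{-1}\ln^2(2+\sigma)$ if $d=2$.

**Proof:** Put $\alpha=\kappa|\zeta|$. Up to a sign and an additive constant, the phase is a function $f$ with $\nabla^2f\succeq\alpha I$ and minimum $0$ on the cube.

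For $d=1$, van der Corput's lemma [20, Ch. VIII] states that $f''\ge\alpha$ on an interval implies $|\int e^{\mathrm if}|\le C\alpha^{-1/2}$. Taking expectations proves the claim.

For $d=2$, let $R(y)^2$ be the area of the part of the square where $f\le y$. Strong convexity gives $R(y)^2\le\min\{1,2\pi y/\alpha\}$. The function $R$ is nondecreasing, and it is concave on $[0,\infty)$ by the Brunn–Minkowski inequality. The integral to be bounded equals

$$\int_0^\infty e^{\mathrm iy}\,2R(y)R'(y)\,dy .$$

The interval $[0,1]$ contributes at most $2\pi/\alpha$. Both $R$ and $R'$ are monotone and nonnegative. So, by the second mean value theorem, an interval $[y,2y]$ contributes at most

$$CR(2y)R'(y)\le CR(y)^2/y\le C\min\{1/y,\,1/\alpha\}.$$

Summing over $y=1,2,4,\dots$, and using also $J\le1$, gives $J\le C\ln(2+\alpha)/(1+\alpha)$. Integrating this against the Gaussian density completes the proof. ■

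**Proof of Theorem 2.3:** *Lower bounds.* Take the inequalities $-1\le t_j\le1$, so that $T_{1/2}=(-\frac12,\frac12)^k$ has volume $1$. Add $q$ copies of (6.1), with separate variables, on disjoint groups of $d_1,\dots,d_q$ parameters. Their centers are $\psi_1,\dots,\psi_q$.

Suppose that an affine map $\ell$ gives an $\varepsilon$-center at $t$. Consider the smallest slack in each copy. Lemma 6.1, together with $|e^y-1|\le2|y|$ for $|y|\le1$, gives

$$\sum_j(\psi_j-\ell_j)^2\le q\eta^2,\qquad\text{where }\eta=\frac{2\varepsilon}{M^2\sqrt q}.$$

Let $\zeta_1,\dots,\zeta_q$ be independent centered Gaussians of variance $\eta^{-2}$. The set of such $t\in T_{1/2}$ has volume at most

$$\begin{aligned}e^{q/2}\int_{T_{1/2}}\exp\Big(-\sum_j\frac{(\psi_j-\ell_j)^2}{2\eta^2}\Big)dt&=e^{q/2}\,\mathbb E\int_{T_{1/2}}\exp\Big(\mathrm i\sum_j\zeta_j(\psi_j-\ell_j)\Big)dt\\&\le e^{q/2}\prod_j\mathbb EJ_j(\zeta_j).\end{aligned}\tag{6.3}$$

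The last step holds because $\sum_j\zeta_j\ell_j$ is affine in $t$, so that the integral factors over the groups. Hence $N^*(\varepsilon)$ is at least the reciprocal of (6.3). Lemma 6.2 applies to the $j$th factor with $\sigma_j=\kappa_j/\eta$.

For (i), take $q=k$, all $d_j=1$, and $M$ of order $\sqrt{m/k}$. Then $\sigma_j\ge cm/(\varepsilon\sqrt k)$, and the bound follows.

For (ii), take $q=\lceil r\rceil\le n$ and $\sum_jd_j=2r$, with $M^2$ of order $m/\ln m$. Confine any unused variables to $[0,1]$. Up to constants depending on $n$ and $k$, each $\sigma_j$ lies between $m/(\varepsilon\ln^3m)$ and $m/\varepsilon$. So (6.3) is at most $C_{n,k}(m/\varepsilon)^{-r}\ln^{3r+2q}(m/\varepsilon)$, and $3r+2q\le5n$. In both parts, add rows $0\le1$ until there are exactly $m$.

*Upper bound.* For $r=k/2$, use Theorem 2.1. It remains to prove the bound with exponent $n$. Translate so that $t^c=0$, and let $t\in T_{1/2}$. By (3.1), Lemma 3.2 and the inclusion $-T\subseteq kT$,

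$$\|S_t^{-1}s(x',t')\|_1\le(2k+2)m\qquad\text{for all }(x',t')\in Z.$$

Let $Y=\{y\mid(y,0)\in Z-Z\}$, a symmetric convex body in $\mathbb R^n$. Then

$$\|S_t^{-1}Ay\|\le(4k+4)m\qquad\text{for all }y\in Y.\tag{6.4}$$

Choose $(x^j,v^j)\in Z-Z$, for $1\le j\le k$, so as to maximize $|\det(v^1,\dots,v^k)|$. Let $\Lambda$ be the linear map with $\Lambda v^j=x^j$. By Cramer's rule, $t$ is a combination of the $v^j$ with coefficients in $[-1,1]$. Hence

$$\hat x(t)-\hat x(0)-\Lambda t\in(k+1)Y .$$

By the usual volume argument, $(k+1)Y$ is covered by at most $(C_km/\varepsilon)^n$ sets of the form $y+\frac{\varepsilon}{(8k+8)m}Y$. To each such $y$, associate the map $t\mapsto\hat x(0)+\Lambda t+y$. By (6.4), at every $t\in T_{1/2}$ one of these maps has relative slack error at most $\varepsilon/2$. By (2.1), it gives an $\varepsilon$-center. ■
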